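\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\ty}{\tilde y}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}[1]{\mathbf 1_{\{#1\}}}

\title{Dividends and capital injections under self-exciting claims:\\ comparison principle, optimal strategy and small-discount limit}
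\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an insurer that pays dividends, may raise capital at unit cost $\delta>1$, and faces claims arriving according to a Hawkes process with exponential kernels. For one line of business, Aubert, Chevalier and Ly Vath identified the value function as the smallest viscosity supersolution of the HJB equation in a class of monotone, locally Lipschitz functions. For any number of lines, arbitrary claim laws and without a stability condition, we prove a comparison principle for non-negative semicontinuous functions. It gives uniqueness among non-negative solutions bounded by $\gamma x^++C$ with $\gamma<\delta$, and uniqueness fails for $\gamma=\delta$. We also construct an optimal feedback strategy and show that it pays out the whole reserve above an explicit intensity level. For one subcritical line with finite-variance claims and positive net profit, we solve the problem explicitly as the discount rate tends to zero: after rescaling, capital is retained on a triangle. For every such model and all small discount rates, no intensity-dependent barrier is optimal from every initial state, and the value function is neither concave in the reserve nor of class $C^1$.
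\end{abstract}

\section{Introduction}

How much of its reserve an insurer should distribute is a question that goes back to de Finetti \cite{DF}. With Poisson claim arrivals the answer is a band strategy (Gerber \cite{Ge}, Azcue and Muler \cite{AM}). It reduces to a barrier when shareholders must cover every deficit (Kulenko and Schmidli \cite{KS}). Avram, Goreac, Li and Wu \cite{AGLW} treat the case where shareholders may choose bankruptcy instead, for exponential claims.

When claims cluster, the intensity becomes a state variable and less is known. Chen and Bian \cite{CB} study Hawkes claims without capital injections, using the HJB equation with prescribed boundary data and barrier curves. For shot-noise intensities, Albrecher, Azcue and Muler \cite{AAM} characterise the value function as a smallest supersolution and approximate it by discretisation. For finite-horizon Hawkes control problems with regular controls and bounded rewards, Li, Wang and Xi \cite{LWX} construct near-optimal feedbacks, and Li and Wang \cite{LW} prove uniqueness for an obstacle problem. Agostino and Mastrolia \cite{AgM} approximate finite-horizon singular control problems by Markov decision processes.

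Our starting point is the work of Aubert, Chevalier and Ly Vath \cite{ACL}, who combine Hawkes claims with dividends and optional capital injections. For one line of business and claims with a density, they show that the value function $v$ is a viscosity solution of the HJB variational inequality. Their abstract announces uniqueness. The characterisation theorem in their Section 3.6 states that $v$ is the smallest supersolution that is locally Lipschitz, non-increasing in the intensity and between $x^+$ and $x^++c/\rho$, where $c$ is the premium rate and $\rho$ the discount rate. No optimal dividend strategy is constructed there. Their computations suggest that the whole reserve is paid out at high intensity, and that at intermediate intensity the policy may change from paying to retaining and back to paying as the reserve grows. Their multi-line model is studied only numerically.

We strengthen this characterisation in three ways. The first two hold for any number of mutually exciting lines with exponential kernels, with no density, moment, stability or net profit assumption.

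First, we prove a comparison principle (Theorem~\ref{th:comp}). It shows that $v$ lies below every non-negative lower semicontinuous supersolution. It also shows that $v$ is the only non-negative solution bounded by $\gamma x^++C$ for some $\gamma$ smaller than the injection cost $\delta$. This bound on $\gamma$ is sharp.

Second, we show that the supremum is attained by a stationary feedback strategy (Theorem~\ref{th:opt}). It pays the least amount that keeps the state in the continuation region, and its construction needs no regularity of the free boundary. Above an explicit intensity it pays out the whole reserve (Theorem~\ref{th:bounded}).

Third, for one subcritical line with finite-variance claims and positive net profit, we find the value function and the shape of the policy explicitly as $\rho\downarrow0$ (Theorem~\ref{th:small}). The layered pattern computed in \cite{ACL} occurs in every such model once $\rho$ is small, even for exponential claims. No dividend barrier is then optimal from all states, and $v$ is not a classical solution (Corollary~\ref{cor:barrier}).

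The closest analogue of these geometric results is due to Reppen, Rochet and Soner \cite{RRS}. For a diffusion model with random profitability, they prove comparison and the existence of a liquidation threshold. They also observe a band numerically and explain it by a deterministic model. Among the tools used below, the reduction to a deterministic problem between jumps is that of Davis \cite{Da}, and the lattice argument is that of Topkis \cite{To}. The comparison proof combines doubling of variables \cite{CIL} with Soner's view of state constraints \cite{So} and, as in \cite{LW}, a slowly growing penalty.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} constructs the optimal strategy and proves uniqueness. Section~\ref{sec:shape} describes the optimal policy.

\section{Modelling a multi-line portfolio with clustered claims}\label{sec:model}

\subsection{Claims and intensities}

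We use the multi-line model of \cite[Section 5]{ACL}. Fix $d\ge1$, constants $a^i,b^i>0$ and $\eta^{ij}\ge0$, and probability laws $F^j$ on $(0,\infty)$. The filtration satisfies the usual conditions. Claims do not occur simultaneously. Those of line $j$ are counted by $N^j$ and have compensator $\lambda^j_{t-}\,dt\,F^j(dz)$, where
\[
d\lambda^i_t=a^i(b^i-\lambda^i_t)\,dt+\sum_j\eta^{ij}\,dN^j_t,\qquad \lambda_0=y\in\Yc:=\prod_i[b^i,\infty).
\]
Write $|y|=\sum_iy^i$, $\eta_j=(\eta^{ij})_i$, $\bar\eta=\max_j|\eta_j|$ and $\bar a=\max_ia^i$, and let $Y^j$ have law $F^j$. After $n$ claims the total intensity is at most $|y|+n\bar\eta$, so the claim times $\tau_1<\tau_2<\cdots$ tend to infinity. We set $\tau_0=0$. With $S_t$ the sum of all claims up to time $t$, the uncontrolled surplus is $R^x_t=x+ct-S_t$, where $c>0$.

\subsection{Strategies, ruin and objective}

Fix $\rho>0$ and $\delta>1$. For cumulative dividends $Z$ and injections $K$, the surplus and the ruin time are
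\[
X_t=R^x_t-Z_t+K_t,\qquad X_{0-}=x,\qquad T=\inf\{t\ge0:X_t<0\}.
\]
\begin{Definition}[Admissible strategies]
A pair $\alpha=(Z,K)$ is admissible if $Z$ and $K$ are adapted, non-decreasing and right-continuous, $Z_{0-}=K_{0-}=0$, $\Delta Z_t\le(X_{t-}-\Delta S_t)^+$ for all $t$, and $\E\int_{[0,T]}e^{-\rho t}dK_t<\infty$.
\end{Definition}
Our $K_t$ is the $K_{t+}$ of \cite{ACL}. The reward and the value function are
\[
J_\alpha(x,y)=\E\int_{[0,T]}e^{-\rho t}(dZ_t-\delta\,dK_t),\qquad v(x,y)=\sup_\alpha J_\alpha(x,y),\qquad (x,y)\in\R\times\Yc.
\]
Since $X\ge0$ before $T$, integration by parts gives, for $t\le T$,
\begin{equation}\label{budget}
\int_{[0,t]}e^{-\rho s}\,d(Z-K)_s\le x^++\frac c\rho(1-e^{-\rho t})-\int_{[0,t)}e^{-\rho s}\,dS_s .
\end{equation}
In particular, the integrability condition on $K$ only removes strategies with reward $-\infty$.

\section{Analysis of the control problem}\label{sec:analysis}

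\subsection{The problem between two claims}

Before the first claim the intensity equals $\ty_t$, where $\ty^i_t=b^i+(y^i-b^i)e^{-a^it}$. Put $D_y(t)=\exp(-\int_0^t(\rho+|\ty_s|)ds)$. We shall often use
\begin{equation}\label{flow}
|y|-\bar a\int_0^t|\ty_s|\,ds\le|\ty_t|\le|y|,\qquad \int_0^tD_y(s)(\rho+|\ty_s|)\,ds=1-D_y(t).
\end{equation}
Let $\Vc$ be the set of continuous functions $u$ on $\R\times\Yc$ such that $x^+\le u\le x^++c/\rho$ and
\[
h\le u(x+h,y)-u(x,y)\le\delta h\quad(x,h\ge0),\qquad u(x,y)=(u(0,y)+\delta x)^+\quad(x<0).
\]
This set contains $x^+$. The last condition is the injection rule found in \cite[Proposition 3.7]{ACL}. Define
\[
\Ic u(x,y)=\sum_jy^j\,\E\,u(x-Y^j,y+\eta_j),\qquad H_u(x,y)=c-(\rho+|y|)x+\Ic u(x,y).
\]
For $x\ge0$, let $\Xi(x)$ be the set of right-continuous paths $\xi:\R_+\to\R_+$ such that $\xi_0\le x$ and $\xi_t-ct$ is non-increasing. Suppose that the surplus follows $\xi$ before $\tau_1$, so that $Z_t=x+ct-\xi_t$. Integration by parts gives
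\begin{equation}\label{onestep}
\E\Big[\int_{[0,\tau_1)}e^{-\rho t}dZ_t+e^{-\rho\tau_1}u(X_{\tau_1-}-\Delta S_{\tau_1},\lambda_{\tau_1})\Big]=x+\int_0^\infty D_y(t)H_u(\xi_t,\ty_t)\,dt.
\end{equation}
For $x\geq 0$, let $\Tc u(x,y)$ be the supremum of \eqref{onestep} over $\Xi(x)$. For $x<0$, put $\Tc u(x,y)=(\Tc u(0,y)+\delta x)^+$.

\begin{Lemma}[Fixed point]\label{lem:fix}
The operator $\Tc$ maps $\Vc$ into itself and has a unique fixed point $V\in\Vc$. Moreover $V(0,y)>0$ for all $y$.
\end{Lemma}
\begin{proof}
For $x\ge0$ we have $H_u(x,y)\le(\rho+|y|)c/\rho$ and $H_u(0,y)\ge c$. Hence $x<\Tc u\le x+c/\rho$. The lower bound on increments follows from $\Xi(x)\subset\Xi(x+h)$. If $\xi\in\Xi(x+h)$, then $(\xi-h)^+\in\Xi(x)$, and this replacement lowers $H_u$ by at most $(\delta-1)|\ty_t|h$. With \eqref{flow}, this gives the upper bound on increments. The function $H_u$ is continuous, and
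\[
|\Tc u(x,y)-\Tc u(x,y')|\le\int_0^\infty\sup_{0\le z\le x+ct}\big|D_y(t)H_u(z,\ty_t)-D_{y'}(t)H_u(z,\ty'_t)\big|\,dt.
\]
Locally in $(x,y,y')$ the integrand is at most $C(1+t)e^{-\rho t}$, so $\Tc u$ is continuous.

Let $\|\cdot\|_r$ denote the supremum over $x\in\R$ and $|y|\le r$. By \eqref{flow}, $\|\Tc u-\Tc u'\|_r\le\frac r{\rho+r}\|u-u'\|_{r+\bar\eta}$. Therefore
\[
\|\Tc^nu-\Tc^nu'\|_r\le\frac c\rho\prod_{k<n}\frac{r+k\bar\eta}{\rho+r+k\bar\eta}\longrightarrow0,
\]
because $\sum_k(\rho+r+k\bar\eta)^{-1}=\infty$. This proves uniqueness. Taking $u'=\Tc^lu$ shows that $(\Tc^nu)$ is Cauchy for every $\|\cdot\|_r$. Its limit lies in $\Vc$ and is a fixed point.
\end{proof}

From now on $w=V-x^+$ and $H=H_V$. The function $w$ takes values in $[0,c/\rho]$ and is non-decreasing in $x$. For $x\ge0$,
\begin{equation}\label{det}
w(x,y)=\sup_{\xi\in\Xi(x)}\Phi_y(\xi),\qquad \Phi_y(\xi):=\int_0^\infty D_y(t)H(\xi_t,\ty_t)\,dt .
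\end{equation}
For $\xi\in\Xi(x)$ put
\[
\Gamma_\xi(t)=\int_0^tD_y(s)H(\xi_s,\ty_s)\,ds+D_y(t)\,w(\xi_t,\ty_t).
\]
Concatenation of paths shows that $\Gamma_\xi$ is non-increasing and at most $w(x,y)$. It tends to $\Phi_y(\xi)$ at infinity. Thus $\xi$ is a maximiser in \eqref{det} if and only if $\Gamma_\xi\equiv w(x,y)$. The choice $\xi_t=x+ct$ gives, uniformly on compact subsets of $\R_+\times\Yc$ as $t\downarrow0$,
\begin{equation}\label{free}
V(x+ct,\ty_t)-V(x,y)\le t\big[(\rho+|y|)V-\Ic V\big](x,y)+o(t).
\end{equation}
We define the \emph{continuation region} by
\[
\Cc=\{(x,y)\in\R_+\times\Yc:\ \text{\eqref{det} has a maximiser with }\xi_0=x\}.
\]
A path $\xi$ \emph{stays in} $\Cc$ if $(\xi_t,\ty_t)\in\Cc$ for all $t\ge0$.

\begin{Proposition}[Optimal pre-claim path]\label{prop:path}
Let $(x,y)\in\R_+\times\Yc$.
\begin{itemize}
\item[i)] Problem \eqref{det} has a greatest maximiser $\xi^*(x,y)$. It is non-decreasing in $x$, and $\xi^*_t(x,y)$ is Borel in $(t,x,y)$.
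\item[ii)] The path $\xi^*(x,y)$ is the greatest element of $\Xi(x)$ that stays in $\Cc$.
\item[iii)] If $(x,y)\in\Cc$, equality holds in \eqref{free}. Otherwise $\xi_0^*(x,y)<x$, and $V(\cdot,y)$ has slope $1$ on $[\xi_0^*(x,y),x]$.
\end{itemize}
\end{Proposition}
\begin{proof}
i) Let $(x_n,y_n)\to(x,y)$ and $\xi^n\in\Xi(x_n)$. By Helly's theorem, a subsequence converges almost everywhere to some $\xi\in\Xi(x)$. Along it, $\Phi_{y_n}(\xi^n)\to\Phi_y(\xi)$ by dominated convergence. So maximisers exist and, $w$ being continuous, limits of maximisers are maximisers. Choose a maximiser $\xi^*$ for which $\int e^{-t}\xi_t\,dt$ is largest.

Let $\xi'$ be a maximiser for $(x',y)$ with $x'\le x$. Then $\xi^*\vee\xi'\in\Xi(x)$, $\xi^*\wedge\xi'\in\Xi(x')$ and
\[
\Phi_y(\xi^*\vee\xi')+\Phi_y(\xi^*\wedge\xi')=\Phi_y(\xi^*)+\Phi_y(\xi').
\]
Hence $\xi^*\vee\xi'$ is a maximiser for $(x,y)$, which forces $\xi'\le\xi^*$. This proves maximality and monotonicity. The compactness argument now shows that $\int_t^{t+h}\xi_s^*(x,y)\,ds$ is upper semicontinuous in $(x,y)$. Right-continuity in $t$ gives joint measurability.

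ii) The tail of a maximiser is a maximiser, so $\xi^*$ stays in $\Cc$. By i), $\Cc=\{\xi^*_0(x,y)=x\}$, and each section $\{x:(x,y)\in\Cc\}$ is closed under bounded increasing limits. Let $\zeta$ be the pointwise supremum of the paths of $\Xi(x)$ that stay in $\Cc$. A supremum of non-increasing right-continuous functions is right-continuous. Thus $\zeta\in\Xi(x)$, $\zeta$ stays in $\Cc$, and $\zeta\ge\xi^*$. It remains to show that $\zeta$ is a maximiser.

Put $\zeta_{0-}=x$. Fix $t\ge0$ and let $\chi=\xi^*(\zeta_{t-},\ty_t)$. Following $\zeta$ on $[0,t)$ and then $\chi$ gives a path that stays in $\Cc$, so $\chi_s\le\zeta_{t+s}$ for $s\ge0$. Also $\chi_0\ge\xi_0^*(\zeta_t,\ty_t)=\zeta_t$. Hence $\chi_0=\zeta_t$ and $w(\zeta_{t-},\ty_t)=w(\zeta_t,\ty_t)$. It follows that $\Gamma_\zeta$ is continuous and $\Gamma_\zeta(0)=w(x,y)$. Since $\chi$ is a maximiser and $w$ is monotone in $x$,
\[
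w(\zeta_t,\ty_t)\le sH(\zeta_t,\ty_t)+D_{\ty_t}(s)\,w(\zeta_{t+s},\ty_{t+s})+o(s)\qquad(s\downarrow0).
\]
So the lower right Dini derivative of $\Gamma_\zeta$ is everywhere non-negative. Being also continuous and non-increasing, $\Gamma_\zeta$ is constant.

iii) If $\xi^*_0=x$, then $\xi^*_t\le x+ct$ gives $w(x,y)\le tH(x,y)+D_y(t)w(x+ct,\ty_t)+o(t)$. This is the reverse of \eqref{free}. The second assertion follows from $w(\xi^*_0,y)=w(x,y)$.
\end{proof}

\subsection{Verification and optimal strategy}

Let $x_n=X_{\tau_n-}-\Delta S_{\tau_n}$ be the surplus at $\tau_n$ before any intervention, with $x_0=x$. Define a strategy $\alpha^*$ recursively as follows.
\begin{itemize}
\item If $x_n<-V(0,\lambda_{\tau_n})/\delta$, accept ruin and take no further action.
\item Otherwise inject $x_n^-$, and pay dividends so that $X_t=\xi^*_{t-\tau_n}(x_n^+,\lambda_{\tau_n})$ on $[\tau_n,\tau_{n+1})$.
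\end{itemize}
By Proposition~\ref{prop:path}, this strategy is adapted, and between claims it pays the least dividends that keep $(X,\lambda)$ in $\Cc$.

\begin{Theorem}[Optimal strategy]\label{th:opt}
We have $v=V$, and $\alpha^*$ is admissible and optimal for every $(x,y)\in\R\times\Yc$.
\end{Theorem}
\begin{proof}
\emph{Upper bound.} Let $\alpha$ be admissible. Take $s<t<T$ with no claim in $(s,t]$, and a partition $(t_k)$ of $[s,t]$. Both $X_{t_{k+1}}$ and $X_{t_k}+c(t_{k+1}-t_k)$ are non-negative. The bounds on the increments of $V$ therefore give
\[
V(X_{t_{k+1}},\lambda_{t_{k+1}})\le V\big(X_{t_k}+c(t_{k+1}-t_k),\lambda_{t_{k+1}}\big)-(Z_{t_{k+1}}-Z_{t_k})+\delta(K_{t_{k+1}}-K_{t_k}).
\]
Put $G_t=e^{-\rho t}V(X_t,\lambda_t)+\int_{[0,t]}e^{-\rho r}(dZ_r-\delta\,dK_r)$. Apply \eqref{free}, discount, sum over $k$ and let the mesh tend to zero. We obtain
\[
G_t-G_s\le\int_s^te^{-\rho r}\big[|\lambda_r|V-\Ic V\big](X_r,\lambda_r)\,dr.
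\]
Lump payments and injections at $0$, at claim times or at $T$ do not increase $G$, because $V\in\Vc$ and $\Delta Z_t\le(X_{t-}-\Delta S_t)^+$. Hence $G_{t\wedge T}\le V(x,y)+L_{t\wedge T}$, where $L$ is the compensated sum of the terms
\[
e^{-\rho\tau_n}\big[V(x_n,\lambda_{\tau_n})-V(X_{\tau_n-},\lambda_{\tau_n-})\big],\qquad n\ge1.
\]
These terms are bounded by $X_{\tau_n-}^++c/\rho$ in absolute value, so $L$ is a local martingale. Localisation, $V\ge0$ and monotone convergence for the $Z$ and $K$ integrals give $J_\alpha\le V$.

\emph{Attainment.} Under $\alpha^*$, let $z_n$ and $k_n$ be the expected discounted dividends and injections on $[0,\tau_n)$. Each injection is at most $c/(\rho\delta)$, so $k_n<\infty$. Applying \eqref{onestep} and $\Tc V=V$ conditionally at $\tau_0,\dots,\tau_{n-1}$ gives
\[
V(x,y)=z_n-\delta k_n+\E\big[e^{-\rho\tau_n}V(x_n,\lambda_{\tau_n});\,\tau_n\le T\big].
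\]
On $\{\tau_n\le T\}$ we have $x_n\le x^++c\tau_n$, so the last term tends to zero by bounded convergence. By \eqref{budget}, $z_n\le x^++c/\rho+k_n$. As $\delta>1$, the sequence $(k_n)$ is bounded. Thus $\alpha^*$ is admissible and $J_{\alpha^*}=V$.
\end{proof}

The upper bound can be restarted at $\tau_1$. With \eqref{onestep}, this shows that
\begin{equation}\label{restart}
J_\alpha(x,y)\le x+\Phi_y(\xi)\quad\text{if, before }\tau_1,\ K=0\text{ and the surplus follows }\xi\in\Xi(x).
\end{equation}

\begin{Corollary}[Monotonicity in the intensity]\label{cor:mono}
The function $v$ is non-increasing in each coordinate of $y$.
\end{Corollary}
\begin{proof}
We use the coupling of \cite[Proposition 3.4]{ACL}. By Theorem~\ref{th:opt}, $v$ does not depend on the filtration. For $y\le y'$ we may therefore obtain both claim processes by thinning the same Poisson measures. By induction over the jumps, $\lambda\le\lambda'$ and every claim of the first process is a claim of the second. A strategy for $(x,y')$, stopped at its ruin time, is then admissible for $(x,y)$ and has the same reward.
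\end{proof}

\subsection{The HJB variational inequality}

Let $\Yc^\circ=\prod_i(b^i,\infty)$, $B(y)=(a^i(b^i-y^i))_i$ and
\[
\Lc u=c\,\partial_xu+B\cdot\nabla_yu-(\rho+|y|)u+\Ic u .
\]
The HJB equation on $\R\times\Yc^\circ$ is
\begin{equation}\label{hjb}
\begin{cases}
\min(u,\ \delta-\partial_xu)=0,&x<0,\\
\min(\partial_xu-1,\ \delta-\partial_xu,\ -\Lc u)=0,&x\ge0.
\end{cases}
\end{equation}

\begin{Definition}[Viscosity solutions]
An upper semicontinuous $u:\R\times\Yc^\circ\to\R_+$ is a subsolution if the left side of \eqref{hjb} is $\le0$ at every local maximum of $u-\varphi$ with $\varphi\in C^1$, the derivatives of $u$ being replaced by those of $\varphi$. Supersolutions are defined likewise, with lower semicontinuity, local minima and $\ge0$. A solution is both.
\end{Definition}

For $d=1$ and $\eta>0$, \eqref{hjb} is the equation of \cite{ACL}, each term being omitted where its indicator there vanishes. One may equivalently use global extrema and put $\varphi$ in the integral term. Indeed, that term only involves the level $y+\eta$, on which $u$ can be approximated monotonically by smooth functions.

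\begin{Proposition}[Viscosity property]\label{prop:visc}
The function $v$ is a viscosity solution of \eqref{hjb}.
\end{Proposition}
\begin{proof}
For $x<0$ this follows from $v=(v(0,y)+\delta x)^+$. Let $x\ge0$.

If $\varphi$ touches $v$ from below, then $1\le\partial_x\varphi\le\delta$. At $x=0$ we use here that the left slope of $v$ is $\delta$, since $v(0,y)>0$. The generator inequality follows from \eqref{free}.

If $\varphi$ touches $v$ from above, we apply Proposition~\ref{prop:path} iii). On $\Cc$ the third term in \eqref{hjb} is non-positive. Off $\Cc$ we have $\partial_x\varphi\le1$.
\end{proof}

\subsection{Comparison and uniqueness}

\begin{Lemma}[Consequences of the gradient constraints]\label{lem:grad}
Let $u$ be a subsolution and $\bar u$ a supersolution. Then $u(x,y)\le(u(0,y)+\delta x)^+$ for $x<0$, the map $x\mapsto\bar u(x,y)-\delta x$ is non-increasing on $\R$, and $\bar u(x,y)\ge x$.
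\end{Lemma}
\begin{proof}
Let $f$ be upper semicontinuous, $x_0<x_1$, $r>0$, and suppose that $f(x_1,y_0)-f(x_0,y_0)<k(x_1-x_0)$. Choose $k'\in(k-1,k)$ for which this inequality still holds. Let $\pi\in C^1(x_0-r,\infty)$ be non-increasing, vanish on $[x_0,\infty)$ and tend to $+\infty$ at $x_0-r$. Maximise
\[
f(x,y)-k'x-\pi(x)-n\|y-y_0\|^2
\]
over $x\in(x_0-r,x_1]$ and $y$ in a small closed ball about $y_0$. As $n\to\infty$ the maximising $y$ tends to $y_0$, and by semicontinuity the maximum is eventually interior. We obtain a test function touching $f$ from above, with $\partial_x\varphi<k$, at a point with $x<x_1$. If $k>1$, then $f\ge f(x_0,y_0)-kr$ at that point.

If the first assertion fails at $(x_0,y_0)$, take $f=u$, $k=\delta$, $x_1=0$ and $r<u(x_0,y_0)/\delta$. This contradicts the subsolution property. Taking $f=-\bar u$ and $k=-\delta$ proves the second assertion. Taking $f(x,y)=-\bar u(-x,y)$, $k=1$ and $x_1<0$ shows that $\bar u-x$ is non-decreasing on $(0,\infty)$. As $\bar u\ge0$, the third assertion follows.
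\end{proof}

\begin{Theorem}[Comparison principle]\label{th:comp}
Let $u\ge0$ be a subsolution of \eqref{hjb} such that
\begin{equation}\label{growth}
u(x,y)\le\gamma x^++C\quad\text{for some constants }\gamma<\delta\text{ and }C.
\end{equation}
Then $u\le\bar u$ on $\R\times\Yc^\circ$ for every supersolution $\bar u\ge0$. Consequently $v$ is the smallest non-negative supersolution, and the only non-negative solution satisfying \eqref{growth}.
\end{Theorem}
\begin{proof}
\emph{Step 1: two auxiliary functions.} Let
\[
\ell(y)=2d\log(1+|y|)-\sum_i\log(y^i-b^i).
\]
This function is non-negative and has compact sublevel sets in $\Yc^\circ$. We have $B\cdot\nabla\ell\le\sum_ia^i$ and $\ell(y+\eta_j)-\ell(y)\le2d\bar\eta/(1+|y|)$. Hence
\begin{equation}\label{lyap}
B\cdot\nabla\ell+\sum_jy^j\big(\ell(y+\eta_j)-\ell(y)\big)\le C_\ell:=\sum_ia^i+2d\bar\eta .
\end{equation}
Put $k=(\delta c+1)/\rho$. Let $\psi\in C^1(\R)$ be non-negative, with $\psi(0)=k$, $0\le\psi'<\delta$ on $\R$ and $\psi'>1$ on $\R_+$. Since $\Ic\psi\le|y|\psi$, we have $-\Lc\psi\ge\rho\psi-\delta c$, and the right side is at least $1$ for $x\ge0$.

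\emph{Step 2: comparison with a strict supersolution.} For $\eps\in(0,1]$ and $h>0$ set
\[
U(x,y)=(1-\eps)\bar u(x+h,y)+\eps\psi(x).
\]
We claim that $u\le U$, provided that $\sup_y(u-U)(x,y)\to-\infty$ as $x\to\infty$. By Lemma~\ref{lem:grad}, $U(x,y)\ge(U(0,y)+\delta x)^+$ for $x<0$, and so
\begin{equation}\label{neg}
(u-U)(x,y)\le(u-U)^+(0,y)\qquad(x<0).
\end{equation}
Suppose the claim fails. Then for some $\beta\in(0,\eps/C_\ell)$ the function $u-U-\beta\ell$ has a positive maximum $M$ on $\R_+\times\Yc^\circ$, attained at a point $\bar P=(\bar x,\bar y)$. By \eqref{neg}, $u-U\le M+\beta\ell$ on all of $\R\times\Yc^\circ$.

Let $O$ be a closed ball about $\bar P$ inside $(-h,\infty)\times\Yc^\circ$. Let $P_n=(x_n,y_n)$ and $P'_n=(x'_n,y'_n)$ maximise
\[
u(P)-\beta\ell(y)-U(P')-n\|P-P'\|^2-\|P-\bar P\|^2
\]
over $P=(x,y)\in O\cap\{x\ge0\}$ and $P'\in O$. The usual penalisation argument \cite[Section 3]{CIL} gives
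\[
P_n,P'_n\to\bar P,\qquad n\|P_n-P'_n\|^2\to0,\qquad u(P_n)\to u(\bar P)>0,\qquad U(P'_n)\to U(\bar P).
\]
Write $2n(P_n-P'_n)=(p_n,q_n)\in\R\times\R^d$. Since $x_n'+h>0$, the supersolution property gives $p_n\in(1-\eps)[1,\delta]+\eps\psi'(x'_n)$ and
\begin{equation}\label{sup}
(\rho+|y'_n|)U(P'_n)-cp_n-B(y'_n)\cdot q_n-\Ic U(P'_n)\ge\eps-o(1).
\end{equation}
For $\eps=1$ both statements follow directly from Step 1. In particular, $p_n$ eventually stays in a compact subset of $(1,\delta)$.

On the other side we obtain a function $\varphi$ that touches $u$ from above at $P_n$ relative to $\{x\ge0\}$, with $\partial_x\varphi(P_n)=p_n+o(1)\in(1,\delta)$. If $x_n=0$, it also touches from the left. Indeed, near $P_n$ we have $\varphi>0$ and $\partial_x\varphi<\delta$, so for $x<0$ Lemma~\ref{lem:grad} gives
\[
u(x,y)\le(\varphi(0,y)+\delta x)^+\le\varphi(x,y).
\]
The subsolution property therefore yields
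\begin{equation}\label{sub}
(\rho+|y_n|)u(P_n)-cp_n-B(y_n)\cdot\big(q_n+\beta\nabla\ell(y_n)\big)-\Ic u(P_n)\le o(1).
\end{equation}
Subtract \eqref{sup} from \eqref{sub}. As $B$ is Lipschitz, $(B(y_n)-B(y'_n))\cdot q_n\to0$. Fatou's lemma applies to $\Ic u$ by \eqref{growth}, and to $\Ic U$ because $U\ge0$. In the limit,
\[
(\rho+|\bar y|)\big(M+\beta\ell(\bar y)\big)+\eps\le\beta B(\bar y)\cdot\nabla\ell(\bar y)+\sum_j\bar y^j\big(M+\beta\ell(\bar y+\eta_j)\big).
\]
By \eqref{lyap}, $\rho M+\eps\le\beta C_\ell<\eps$. This contradiction proves the claim.

\emph{Step 3: conclusion.} Fix $\gamma'\in(\gamma\vee1,\delta)$. First apply Step 2 with $\eps=1$ and with $\psi'=\gamma'$ for large $x$. On any given bounded interval of $\R_+$ we may take $\psi'$ arbitrarily close to $1$. Hence $u\le x+k$ for $x\ge0$.

Next take $\psi'=\gamma'$ on $\R_+$. Since $\bar u\ge x$ and $u\le x+k$, the proviso of Step 2 now holds for every $\eps\in(0,1]$. Letting $\eps\downarrow0$ gives $u(x,y)\le\bar u(x+h,y)\le\bar u(x,y)+\delta h$, and we let $h\downarrow0$. The assertions about $v$ follow from Proposition~\ref{prop:visc} and $v\le x^++c/\rho$.
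\end{proof}

\begin{Remark}[Sharpness]
Uniqueness fails if $\gamma=\delta$ is allowed. For every $k\ge\delta c/\rho$, the function $u=(\delta x+k)^+$ solves \eqref{hjb}: this is clear for $x<0$, and for $x\ge0$ we have $\partial_xu=\delta$ and $-\Lc u\ge\rho u-\delta c\ge0$.

The subsolution test at $x=0$ cannot be dropped either. The element of $\Vc$ equal to $x+c/\rho$ for $x\ge0$ satisfies all the other requirements. It differs from $v$, because $H_u<(\rho+|y|)c/\rho$ on $\R_+\times\Yc$ for every $u\in\Vc$, whence $w<c/\rho$.
\end{Remark}

\section{Shape of the optimal policy}\label{sec:shape}

\subsection{High intensities and large reserves}

Choose $\theta>0$ such that $\PP(Y^j\le3\theta)\le1/(4\delta)$ for all $j$. This constant does not depend on $\rho$. We first show that holding capital is harmful when the business is worth little.

\begin{Lemma}\label{lem:H}
If $0\le x'\le x''$, $x'\le\theta$ and $w(x'',y)\le\theta/4$, then
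\[
H(x'',y)-H(x',y)\le-\tfrac12(\rho+|y|)\min(x''-x',\theta).
\]
\end{Lemma}
\begin{proof}
For $x\ge0$,
\[
H(x,y)=c-\rho x+\sum_jy^j\,\E\big[w(x-Y^j,y+\eta_j)-\min(Y^j,x)\big].
\]
Put $e=x''-x'$. Between $x'$ and $x''$, the quantity $\E\min(Y^j,x)$ increases by at least $\min(e,\theta)\PP(Y^j\ge2\theta)\ge\frac34\min(e,\theta)$.

The function $w(\cdot,y+\eta_j)$ is $\delta$-Lipschitz. By Corollary~\ref{cor:mono} it is at most $\theta/4$ on $(-\infty,x'']$, and so it vanishes on $(-\infty,-\theta]$. Thus $\E w(x-Y^j,y+\eta_j)$ increases by at most $\delta e\,\PP(Y^j\le3\theta)\le e/4$ if $e\le\theta$, and by at most $\theta/4$ otherwise. Adding these bounds proves the lemma.
\end{proof}

\begin{Proposition}[Liquidation criterion]\label{prop:liq}
Let $x\ge0$ and $r\ge16\delta c/\theta$. Suppose that $w(x+\theta,y')\le M$ whenever $|y'|\ge r$. If
\[
|y|\ge r+\bar a\big(\log(4\delta)+8M/\theta\big),
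\]
then $\xi^*_0(x,y)=0$ and $w(x,y)=w(0,y)\le\theta/4$.
\end{Proposition}
\begin{proof}
\emph{Step 1: the value is small.} Put $W=w(x+\theta,\cdot)$. For $x'\ge0$ and $z>0$, the fact that $v\in\Vc$ gives $v(x'-z,y)-x'\le(w(x',y)-z)^+$. With Corollary~\ref{cor:mono}, this yields
\[
H(x',y)\le c+\sum_jy^j\,\E(w(x',y)-Y^j)^+.
\]
For any $y\in\Yc$, the path $\xi=\xi^*(x+\theta,y)$ satisfies $w(\xi_t,\ty_t)\le W(\ty_t)+(\delta-1)ct$. Inserting both bounds in $\Gamma_\xi(t)=W(y)$, we find
\[
\liminf_{t\downarrow0}\frac{W(\ty_t)-W(y)}t\ge\sum_jy^j\,\E\min(Y^j,W(y))-\delta c.
\]
If $W(y)\ge\theta/4$ and $|y|\ge r$, the right side is at least $3\theta|y|/16-\delta c\ge\theta|y|/8$.

Suppose that $|y|\ge r+8\bar aM/\theta$ and $W(y)>\theta/4$. Define $s$ by $\int_0^s|\ty_t|dt=8M/\theta$. By \eqref{flow}, $|\ty_t|\ge r$ on $[0,s]$. The differential inequality then gives $W(\ty_s)\ge W(y)+M>M$, which is impossible. Hence $W(y)\le\theta/4$ whenever $|y|\ge r+8\bar aM/\theta$.

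\emph{Step 2: nothing is retained.} Let $y$ be as in the statement, and define $t_0$ by $\int_0^{t_0}|\ty_t|dt=\log(4\delta)$. By \eqref{flow} and Step 1, $W(\ty_t)\le\theta/4$ on $[0,t_0]$. Moreover $t_0\le\log(4\delta)/r\le\theta/c$ and $D_y(t_0)\le1/(4\delta)$.

Let $\xi=\xi^*(x,y)$ and $\xi'_t=\min(\xi_t,ct)$, so that $\xi'\in\Xi(x)$. The difference $e_t=(\xi_t-ct)^+$ is non-increasing. Therefore
\[
I:=\int_0^{t_0}D_y(t)(\rho+|\ty_t|)\min(e_t,\theta)\,dt\ge\tfrac34\min(e_{t_0},\theta).
\]
On $[0,t_0]$ we have $\xi'_t\le\theta$ and $\xi_t\le x+\theta$, so Lemma~\ref{lem:H} applies. Since $\xi$ is a maximiser,
\[
0\le\Gamma_\xi(t_0)-\Gamma_{\xi'}(t_0)\le-\tfrac12I+\delta D_y(t_0)\min(e_{t_0},\theta)\le-\tfrac16I.
\]
Thus $I=0$, and $\xi_0=e_0=0$ by right-continuity.
\end{proof}

The next lemma bounds the marginal value of capital by a stopping problem. Its proof is a path-switching argument in the spirit of Karatzas and Shreve \cite{KaS}.

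\begin{Lemma}[Payout criterion]\label{lem:stop}
Let $(x,y)\in\R_+\times\Yc$ and $\sigma=\inf\{t:R^x_t<0\}$. Suppose that every stopping time $\tau$ satisfies
\begin{equation}\label{stop}
(\delta-1)\,\E[e^{-\rho\sigma};\sigma\le\tau]\le\E[1-e^{-\rho(\tau\wedge\sigma)}].
\end{equation}
Then $v(x+h,y)=v(x,y)+h$ for all $h>0$.
\end{Lemma}
\begin{proof}
Let $(Z,K)$ be optimal from $x+h$, with surplus $X$. From $x$, use
\[
Z'_t=Z_t-\min(Z_{t\wedge\sigma},h),\qquad K'_t=K_t+(h-Z_\sigma)^+\Ind{t\ge\sigma}.
\]
Whenever $Z'$ jumps, the surplus just after the payment is the same for both strategies, so $(Z',K')$ is admissible. Its surplus is $\min(X_t,R^x_t+K_t)$ before $\sigma$ and $X_t$ from $\sigma$ on. Hence the two ruin times coincide. With $\tau^r=\inf\{t:Z_t\ge r\}$, comparing the rewards gives
\[
v(x+h,y)-v(x,y)\le\int_0^h\E\big[e^{-\rho(\tau^r\wedge\sigma)}+(\delta-1)e^{-\rho\sigma}\Ind{\sigma\le\tau^r}\big]dr\le h.
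\]
The reverse inequality holds because $v\in\Vc$.
\end{proof}

\begin{Theorem}[Payout outside a bounded set]\label{th:bounded}
Let
\[
r^*=\frac{16\delta c}\theta+\bar a\Big(\log(4\delta)+\frac{8c}{\rho\theta}\Big).
\]
If $|y|\ge r^*$ and $x\ge0$, then $\alpha^*$ pays out the whole reserve at once, and $v(x,y)=x+v(0,y)$. Moreover, there is $\bar x<\infty$ such that $v(x,y)=x-\bar x+v(\bar x,y)$ for all $x\ge\bar x$ and $y\in\Yc$.
\end{Theorem}
\begin{proof}
The first assertion is Proposition~\ref{prop:liq} with $M=c/\rho$. For the second, it remains to consider $|y|\le r^*$. Choose $\hat y\in\Yc$ dominating all such $y$.

Let $\chi(x,y)=\E e^{-\rho\sigma}$, with $\chi=1$ for $x<0$. This function is non-increasing in $x$ and tends to $0$ as $x\to\infty$. By the coupling of Corollary~\ref{cor:mono}, it is non-decreasing in $y$. For $x\ge0$ we have $\sigma\ge\tau_1$, so the Markov property and the compensation formula give
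\[
\E[e^{-\rho\sigma};\sigma\le\tau]\le\E\int_0^{\tau\wedge\tau_1}e^{-\rho t}\,\Ic\chi(x+ct,\ty_t)\,dt\le\frac{\Ic\chi(x,\hat y)}\rho\,\E[1-e^{-\rho(\tau\wedge\sigma)}].
\]
Choose $\bar x$ with $(\delta-1)\Ic\chi(\bar x,\hat y)\le\rho$ and apply Lemma~\ref{lem:stop}.
\end{proof}

\subsection{Small discount rates}

For the rest of the paper we drop the line indices and assume
\begin{equation}\label{ass}
d=1,\qquad\eta<a,\qquad\E Y^2<\infty,\qquad m:=c-\nu ab>0,\quad\text{where }\nu:=\frac{\E Y}{a-\eta}.
\end{equation}
Here $m$ is the long-run profit rate, so $m>0$ is the net profit condition of \cite{ACL}. The constant $\nu$ is the expected total cost of one extra unit of intensity. We let $\rho\downarrow0$ with all other parameters fixed, and $C$ denotes constants independent of $\rho$. Define
\[
g(p,q)=m-\nu q-(\delta-1)(\nu q-p)^+,\qquad \triangle=\{(p,q)\in\R_+^2:\ p<\nu q,\ g(p,q)>0\}.
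\]
The set $\triangle$ is a triangle with vertices $(0,0)$, $(0,m/(\delta\nu))$ and $(m,m/\nu)$. Every point of $\R_+^2$ outside its closure satisfies $g<0$ or $p>\nu q$.

\begin{Theorem}[Small-discount limit]\label{th:small}
Assume \eqref{ass}. Let $(x_\rho,y_\rho)\in\R_+\times[b,\infty)$ satisfy $(\rho x_\rho,\rho y_\rho)\to(p,q)$ as $\rho\downarrow0$.
\begin{itemize}
\item[i)] We have $\rho\,v(x_\rho,y_\rho)\to p+g(p,q)^+$.
\item[ii)] If $(p,q)\in\triangle$, then $(v(x_\rho+h,y_\rho)-v(x_\rho,y_\rho))/h\to\delta$ uniformly in $h\in(0,1]$, and $(x_\rho,y_\rho)\in\Cc$ for small $\rho$.
\item[iii)] If $g(p,q)<0$, then for small $\rho$ we have $\xi^*_0(x_\rho,y_\rho)=0$ and $w(x_\rho,y_\rho)=w(0,y_\rho)\le\theta/4$.
\item[iv)] If $p>\nu q$, then for small $\rho$ the function $v(\cdot,y_\rho)$ has slope $1$ on $[x_\rho,\infty)$.
\end{itemize}
Moreover, the liquidation threshold
\[
y^*(\rho)=\inf\{r\ge b:\ v(x,y)=x+v(0,y)\text{ for all }x\ge0,\ y\ge r\}
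\]
satisfies $\rho\,y^*(\rho)\to m/\nu$.
\end{Theorem}
\begin{proof}
Since $\E Y+\nu\eta=\nu a$, the process $M_t=S_t+\nu\eta N_t-\nu a\int_0^t\lambda_sds$ is a martingale. Its predictable variation is $\E(Y+\nu\eta)^2\int_0^t\lambda_sds$. For initial intensity $y$, the equation for $\lambda$ gives
\begin{equation}\label{mart}
S_t=\nu y+\nu abt+M_t-\nu\lambda_t,\qquad\E\lambda_t\le C+ye^{-(a-\eta)t},\qquad\E M_t^2\le C(t+y).
\end{equation}

\emph{Step 1: a law of large numbers.} Start from $y_\rho$, and put $t_\rho=\rho^{-1/2}$ and $A_t=\rho\int_{[0,t]}e^{-\rho s}dS_s$. Integration by parts gives
\[
A_t-\nu\rho y_\rho-\nu ab(1-e^{-\rho t})=\rho e^{-\rho t}(M_t-\nu\lambda_t)+\rho^2\int_0^te^{-\rho s}(M_s-\nu\lambda_s)\,ds.
\]
By \eqref{mart}, the right side is $O(\sqrt\rho)$ in $L^1$, uniformly in $t\in[t_\rho,\infty]$. Both $A_t$ and $1-e^{-\rho t}$ are non-decreasing. Divide $[t_\rho,\infty]$ into $n$ intervals on each of which the latter varies by at most $1/n$. Letting $\rho\downarrow0$ and then $n\to\infty$, we obtain
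\begin{equation}\label{lln}
\E\sup_{t\ge t_\rho}\big|A_t-\nu q-\nu ab(1-e^{-\rho t})\big|\longrightarrow0.
\end{equation}

\emph{Step 2: proof of i).} Consider any admissible $\alpha$ from $(x,y_\rho)$, with $x\ge0$, and let $\Pi$ be its pathwise reward. On $\{T\le t_\rho\}$, \eqref{budget} gives $\rho(\Pi-x)\le c\rho t_\rho$. On $\{T>t_\rho\}$, survival requires
\begin{equation}\label{need}
\rho K_{t_\rho}\ge(A_{t_\rho}-\rho x-c\rho t_\rho)^+,
\end{equation}
while \eqref{budget} gives
\[
\rho(\Pi-x)\le c(1-e^{-\rho T})-A_{T-}-(\delta-1)e^{-\rho t_\rho}\rho K_{t_\rho}.
\]
Using \eqref{lln} and $m>0$, we conclude that
\begin{equation}\label{upper}
\rho\big(J_\alpha(x,y_\rho)-x\big)\le g(\rho x,q)\,\PP(T>t_\rho)+o(1),\quad\text{uniformly in }x\ge0\text{ and }\alpha.
\end{equation}
This proves the upper bound in i).

For the lower bound, fix $\eps,s>0$. At time $0$, bring the surplus to $(\nu q+\eps)/\rho$ by a payment or an injection. Then pay dividends at rate $m$ until time $s/\rho$. By \eqref{mart}, $X_t\ge\eps/(2\rho)-M_t$ on $[0,s/\rho]$ for small $\rho$. By Doob's inequality, ruin occurs in this interval with probability $O(\rho)$. Hence
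\[
\liminf\rho\,v(x_\rho,y_\rho)\ge p-\nu q-\eps-(\delta-1)(\nu q+\eps-p)^++m(1-e^{-s}).
\]
Let $\eps\downarrow0$ and $s\to\infty$. Together with $v\ge x$, this proves i).

\emph{Step 3: proof of ii).} Let $(Z,K)$ be the strategy $\alpha^*$ from $(x_\rho,y_\rho)$. Since $g(p,q)>0$, i) and \eqref{upper} force $\PP(T>t_\rho)\to1$. Since $p<\nu q$, \eqref{lln} and \eqref{need} then give $\PP(T>t_\rho,\,K_{t_\rho}\ge1)\to1$. From $x_\rho+h$ the strategy $(Z,(K-h)^+)$ is admissible, and its surplus is at least $X$. So for $h\in(0,1]$,
\[
\delta\ge\frac{v(x_\rho+h,y_\rho)-v(x_\rho,y_\rho)}h\ge\delta e^{-\rho t_\rho}\,\PP(T>t_\rho,\,K_{t_\rho}\ge1)\longrightarrow\delta.
\]
If $(x_\rho,y_\rho)\notin\Cc$ along a sequence, then $v(\cdot,y_\rho)$ has slope $1$ on some $[x_\rho-h_\rho,x_\rho]\subset\R_+$ with $h_\rho\in(0,1]$. This contradicts the same estimate at $x_\rho-h_\rho$.

\emph{Step 4: proof of iii) and of the limit of $\rho y^*$.} If $g(p,q)<0$, then $q>0$, and we can choose $p'>p$ and $q'\in(0,q)$ with $g(p',q')<0$. By i), $w(p'/\rho,q'/\rho)=o(1/\rho)$. For small $\rho$, this quantity bounds $w(x_\rho+\theta,y')$ for all $y'\ge q'/\rho$, by monotonicity. Proposition~\ref{prop:liq} with $r=q'/\rho$ gives iii).

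If $q>m/\nu$, then \eqref{upper} gives $\sup_xw(x,q/\rho)=o(1/\rho)$. The same proposition then yields $\limsup\rho y^*\le q$. If $0<q<m/\nu$, then $(p,q)\in\triangle$ for some $p$, and ii) yields $\liminf\rho y^*\ge q$.

\emph{Step 5: proof of iv).} We verify \eqref{stop}. By \eqref{mart},
\[
Q_t:=R^{x_\rho}_t-\nu\lambda_t=Q_0+mt-M_t.
\]
Choose $\eps>0$ such that $Q_0\ge3\eps/\rho$ for small $\rho$. Put $M'_t=N_t-\int_0^t\lambda_sds$ and
\[
\vartheta=\inf\{t:\ |M_t|\vee|M'_t|\ge\eps/\rho\}\wedge\rho^{-1}.
\]
Since $\lambda_t\le y_\rho+abt+\eta M'_t$, we have $\lambda\le C/\rho$ on $[0,\vartheta]$. Since $R^{x_\rho}\ge Q>0$ before $\vartheta$, we have $\sigma\ge\vartheta$.

Fix a stopping time $\tau$ and put $\mu=\E[\tau\wedge\vartheta]$. Markov's inequality and optional stopping give
\[
\PP(\vartheta\le\tau)\le\rho\mu+\frac{\rho^2}{\eps^2}\,\E\big[M_{\tau\wedge\vartheta}^2+(M'_{\tau\wedge\vartheta})^2\big]\le C\rho\mu.
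\]
Let $\Omega'$ be the event that $M$ has a jump larger than $\eps/\rho$ in $[0,\tau\wedge\vartheta]$. By compensation and $\E Y^2<\infty$,
\[
\PP(\Omega')\le\frac C\rho\,\PP(Y+\nu\eta>\eps/\rho)\,\mu=o(\rho)\mu.
\]
On $\{\vartheta\le\tau\}\setminus\Omega'$ we have $Q_\vartheta\ge\eps/\rho$ and $\lambda_\vartheta\le C/\rho$. If $Q$ later becomes negative, then for some integer $k\ge0$,
\[
\sup_{t\le2^k/\rho}|M_{\vartheta+t}-M_\vartheta|\ge\min(\eps,m/2)\,2^k/\rho.
\]
By \eqref{mart} and Doob's inequality, this has conditional probability at most $\sum_kC\rho2^{-k}=O(\rho)$ given the past at $\vartheta$. Altogether, $\E[e^{-\rho\sigma};\sigma\le\tau]\le o(\rho)\mu$, uniformly in $\tau$. On the other hand, $\sigma\ge\vartheta$ and $\rho\vartheta\le1$ give $\E[1-e^{-\rho(\tau\wedge\sigma)}]\ge\rho\mu/2$. So \eqref{stop} holds for small $\rho$, and Lemma~\ref{lem:stop} gives iv).
\end{proof}

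\subsection{Failure of barrier strategies and of smoothness}

A barrier strategy with level $x^\star:[b,\infty)\to[0,\infty]$ pays out the excess of the surplus over $x^\star(\lambda_t)$ and injects capital only in deficit. This is the form postulated in the learning algorithm of \cite{ACL}. We only use that, from $(x,y)$ with $x\ge0$, its surplus before the first claim is a path $\xi\in\Xi(x)$ with $\xi_0=\min(x,x^\star(y))$.

\begin{Corollary}\label{cor:barrier}
Assume \eqref{ass}. Fix $q$ with $m/(\delta\nu)<q<m/\nu$, and numbers
\[
0<p_1<\frac{\delta\nu q-m}{\delta-1}<p_2<\nu q<p_3.
\]
For all sufficiently small $\rho$, the following hold with $y=q/\rho$.
\begin{itemize}
\item[i)] The function $v(\cdot,y)$ has slope $1$ on $[0,p_1/\rho]$ and on $[p_3/\rho,\infty)$, whereas $(p_2/\rho,y)\in\Cc$. It is not concave on $\R_+$.
\item[ii)] No barrier strategy is optimal from both $(p_1/\rho,y)$ and $(p_2/\rho,y)$.
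\item[iii)] The function $v$ is not of class $C^1$ on $(0,\infty)\times(b,\infty)$.
\end{itemize}
\end{Corollary}
\begin{proof}
We have $g(p_1,q)<0$ and $(p_2,q)\in\triangle$. For small $\rho$, Theorem~\ref{th:small} gives
\[
\xi_0^*(p_1/\rho,y)=0,\qquad w(0,y)=w(p_1/\rho,y)\le\theta/4<w(p_2/\rho,y).
\]
Together with parts ii) and iv) of that theorem, this proves i).

By \eqref{restart}, the pre-claim path of an optimal barrier strategy is a maximiser in \eqref{det}. Optimality from $p_2/\rho$ requires $w(\xi_0,y)=w(p_2/\rho,y)$, hence $x^\star(y)>p_1/\rho$. Optimality from $p_1/\rho$ requires $\xi_0=0$, hence $x^\star(y)=0$. This proves ii).

For iii), suppose that $v$ is $C^1$, and let $x''=\max\{x\ge0:w(x,y)=w(0,y)\}\in[p_1/\rho,p_2/\rho)$. For large $n$, the points $\min\{x:w(x,y)=w(0,y)+1/n\}$ exist and decrease to $x''$. By Proposition~\ref{prop:path} iii), they lie in the section of $\Cc$ at $y$, and $\Lc v=0$ there. Hence $\Lc v(x'',y)=0$.

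Take $0<x'<\min(\theta,x'')$. Then $w(x',y)=w(x'',y)$, and $\partial_xw$ vanishes at both points. The non-negative function $w(x'',\cdot)-w(x',\cdot)$ vanishes at $y$, so $\partial_yw$ also agrees at the two points. Since $\Lc v=c\,\partial_xw+B\,\partial_yw-(\rho+y)w+H$, Lemma~\ref{lem:H} gives
\[
\Lc v(x',y)=H(x',y)-H(x'',y)>0.
\]
This contradicts \eqref{free}.
\end{proof}

\begin{Remark}
A burst of intensity $y$ costs about $\nu y$, and surviving it is worth about $m/\rho$. In the range of Corollary~\ref{cor:barrier}, survival is worth financing from retained cash, but not entirely from new capital. A firm with a small reserve therefore pays it out, while a firm with a larger one keeps it.

For the baseline parameters of \cite{ACL} ($a=b=2$, $\eta=0.4$, $c=1$, $\delta=1.8$, $\E Y=1/3$), this range is $4/9<\rho y<4/5$, and $y^*(\rho)\sim0.8/\rho$. These statements are asymptotic. We do not determine the number of bands at a given $\rho$, nor the policy within distance $o(1/\rho)$ of the boundary of $\triangle/\rho$.
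\end{Remark}

\renewcommand{\refname}{Bibliography}
\begin{thebibliography}{99}
\bibitem{AgM} I. Agostino and T. Mastrolia. Approximation of singular-stopping control driven by Hawkes processes via rescaled MDPs. arXiv:2602.05025, 2026.
\bibitem{AAM} H. Albrecher, P. Azcue and N. Muler. Optimal dividend strategies for a catastrophe insurer. arXiv:2311.05781, 2023.
\bibitem{ACL} P. Aubert, E. Chevalier and V. Ly Vath. Optimal dividend and capital injection under self-exciting claims. arXiv:2511.19701, 2025.
\bibitem{AGLW} F. Avram, D. Goreac, J. Li and X. Wu. Equity cost induced dichotomy for optimal dividends with capital injections in the Cram\'er--Lundberg model. \emph{Mathematics} 9 (2021), 931.
\bibitem{AM} P. Azcue and N. Muler. Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Math. Finance} 15 (2005), 261--308.
\bibitem{CB} Y. Chen and B. Bian. Optimal dividend policy in an insurance company with contagious arrivals of claims. \emph{Math. Control Relat. Fields} 11 (2021), 1--22.
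\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.
\bibitem{Da} M. H. A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.
\bibitem{DF} B. de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Trans. XVth Int. Congress of Actuaries} 2 (1957), 433--443.
\bibitem{Ge} H. U. Gerber. Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. \emph{Mitt. Verein. Schweiz. Versicherungsmath.} 69 (1969), 185--228.
\bibitem{KaS} I. Karatzas and S. E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22 (1984), 856--877.
\bibitem{KS} N. Kulenko and H. Schmidli. Optimal dividend strategies in a Cram\'er--Lundberg model with capital injections. \emph{Insurance Math. Econom.} 43 (2008), 270--278.
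\bibitem{LW} J. Li and C. Wang. Optimal stopping of controlled Hawkes jump-diffusions with an application to optimal exit. arXiv:2612.39295, 2026.
\bibitem{LWX} J. Li, C. Wang and F. Xi. Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions. arXiv:2612.34616, 2026.
\bibitem{RRS} M. Reppen, J.-C. Rochet and H. M. Soner. Optimal dividend policies with random profitability. \emph{Math. Finance} 30 (2020), 228--259.
\bibitem{So} H. M. Soner. Optimal control with state-space constraint I. \emph{SIAM J. Control Optim.} 24 (1986), 552--561.
\bibitem{To} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26 (1978), 305--321.
\end{thebibliography}

\end{document}
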